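\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand\Jmin{J_{\min}}
\newcommand\Jmax{J_{\max}}
\newcommand\Gp{\mathcal{G}(p,\frac{c}{p})}
\newcommand\E{\mathrm{E}}
\newcommand\alg{\mathit{CondST}_I}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\title{Learning Ising Models on Sparse Random Graphs:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Srikant and Ni showed that a max-min conditional independence test learns a zero-field Ising model with couplings of either sign on the Erd\H os--R\'enyi graph $\Gp$ whenever $c\tanh\Jmax<1$. The test uses $n=O(\log p)$ samples and time $O(np^5)$. We give a short, self-contained proof of their theorem. The main step is one moment computation: if a path of length $k$ has weight $(\tanh\Jmax)^k$, then between any two nodes, all paths but the two shortest have total weight at most $p^{-1/3}\log^3p$. One inequality for log odds ratios then handles edges, non-edges and nodes of high degree. The proof needs no self-avoiding-walk tree and no estimate on the size of neighborhoods.
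\end{abstract}

\section{Introduction}

The graph of a Markov random field records which variables in a network interact directly. Structure learning asks for this graph when only independent samples of the variables are available. A natural approach is to test each pair of variables for independence given a few others. Such a test has to cope with indirect paths, which can make non-neighbors dependent and can also make neighbors independent.

\begin{example}\label{ex:triangle}
Take a zero-field Ising model on a triangle. Summing out $X_3$ leaves $X_1$ and $X_2$ with the coupling $J_{12}+\artanh(\tanh J_{13}\tanh J_{23})$, which may be zero when the signs are mixed. Conditioning on $X_3$ instead leaves exactly $J_{12}$.
\end{example}

Wu, Srikant and Ni \cite{WSN} deal with both effects by minimizing over one conditioning set and maximizing over another. Their main theorem \cite[Corollary 5.5]{WSN} concerns Ising models on $\Gp$ with $c\tanh\Jmax<1$. It says that sets of sizes two and one suffice, so that the graph is recovered from $O(\log p)$ samples in time $O(np^5)$. The difficulty is that the graph has both short cycles and unbounded degrees, while the test must succeed for every pair with one constant threshold.

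We prove this theorem, as Corollary~\ref{cor:main}, by following the quantity in Example~\ref{ex:triangle}: the coupling left between two spins once the others are fixed or summed out. There are two ingredients.
\begin{enumerate}
\item On any graph, this effective coupling differs from $J_{ij}$ by at most a constant times the total weight of the unblocked indirect paths from $i$ to $j$ (Lemma~\ref{lem:paths}).
\item On $\Gp$, two paths carry all but $o(1)$ of the weight between $i$ and $j$, for all pairs at once (Lemma~\ref{lem:two}).
\end{enumerate}
After blocking two paths for a non-edge, or one for an edge, the effective coupling is therefore $J_{ij}+o(1)$. The same two facts show that all effective couplings are bounded. By spin-flip symmetry, conditioning on a few spins then cannot freeze another one, however large its degree.

\subsection{Relation to Prior Work}

The algorithm, the notion of loose connectivity and the theorem are due to \cite{WSN}. That paper builds on Anandkumar, Tan and Willsky \cite{ATW}, who treated ferromagnetic models; generic couplings of either sign are treated in \cite{ATHW}. We do not revisit the results of \cite{WSN} on bounded degree graphs or on faster algorithms for ferromagnets.

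The proof in \cite[Appendix C]{WSN} passes to the self-avoiding-walk tree of Weitz \cite{Weitz} and cuts it at logarithmic depth. It imports a bound on the spheres of that tree from Mossel and Sly \cite{MS} and a count of short paths from \cite{ATW}. It adds a count of nearby cycles, a decay estimate on trees, an estimate for induced fields and a separate analysis of edges, and refers to \cite{ATW} for the passage to mutual information. Here Lemma~\ref{lem:two} replaces the three random graph estimates, and Lemma~\ref{lem:paths}, with the symmetry argument, replaces the work on the tree. The only outside tools are textbook inequalities such as those of Pinsker and Hoeffding. The intermediate Theorems 3.6--3.8 of \cite{WSN} are no longer needed, but they follow as well (Corollary~\ref{cor:short}).

The idea behind Lemma~\ref{lem:paths} is not new. Fisher \cite{Fisher} bounded the correlations of a zero-field ferromagnet by a sum over self-avoiding paths. With arbitrary fields, a similar bound for influences follows from an identity of Chen, Liu and Vigoda \cite[Lemma 8]{CLV}. Our induction is Weitz's node splitting performed one edge at a time, combined with the standard contraction \eqref{eq:tanh}, which \cite{WSN} also uses. What saves work is stating the bound for the effective coupling, where the direct edge contributes exactly $J_{ij}$.

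Counting unions of paths by their number of cycles is likewise a familiar device; see for instance \cite{MNS}. We have not seen Lemma~\ref{lem:two} elsewhere. Its point is to keep the weights inside the moment computation, where they cancel the growth of the graph. Our concentration argument is that of \cite{WSN}, with a direct estimate for the entropy.

We know of no later proof of the theorem. General-purpose algorithms such as \cite{Bresler,KM} need no correlation decay, but their guarantees depend on the degrees. The bound of \cite{KM} is $e^{O(\lambda)}\log p$ samples, where $\lambda=\max_i\sum_j|J_{ij}|$. On $\Gp$ this $\lambda$ has order $\log p/\log\log p$, so the bound is not logarithmic.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:loose} states the two ingredients and derives loose connectivity from them. Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:main} gives its sample and time bounds. The appendices hold the remaining proofs.

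\section{Preliminaries}\label{sec:prelim}

\subsection{Ising Model}

An Ising model on a graph $G=(V,E)$ with $|V|=p$ is a law
\[
P(x)\propto\exp\Big(\sum_{(i,j)\in E}J_{ij}x_ix_j+\sum_{i\in V}h_ix_i\Big),\qquad x\in\{-1,+1\}^V.
\]
It is \emph{zero-field} if $h=0$. We fix constants $0<\Jmin\le\Jmax$, require $\Jmin\le|J_{ij}|\le\Jmax$ on edges, and put $J_{ij}=0$ on non-edges. Write
\[
\theta=\tanh\Jmax,\qquad \rho=\Jmax/\theta .
\]
Conditioning on $X_R=x_R$ gives an Ising model on $G-R$ in which only the fields have changed. Whenever we discuss a pair of distinct nodes $i,j$, conditioning sets are subsets of $V\setminus\{i,j\}$. Logarithms are natural.

\subsection{Effective Coupling}

Every positive law $Q$ of two spins $(Y,Z)$ can be written as
\[
Q(y,z)\propto e^{Kyz+ay+bz},\qquad K=\frac14\log\frac{Q(+,+)\,Q(-,-)}{Q(+,-)\,Q(-,+)} .
\]
We call $K$ its \emph{effective coupling}, and write $K_{ij}(x_R)$ for the effective coupling of $(X_i,X_j)$ given $X_R=x_R$. We shall use the following inequality, valid for all real $a$ and $u$:
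\begin{equation}\label{eq:tanh}
\tfrac12\big|\tanh(a+u)-\tanh(a-u)\big|=\frac{|\sinh 2u|}{\cosh 2a+\cosh 2u}\le\tanh|u| .
\end{equation}

\begin{lem}\label{lem:pair}
Let $q=\min_{y,z}Q(y,z)$. Then $|Q(y|z)-Q(y|z')|\le|K|$ for all $y,z,z'$, and
\[
128\,q^4K^2\le I(Y;Z)\le K^2 .
\]
\end{lem}
\begin{proof}
Since $\E[Y|Z]=\tanh(a+KZ)$, inequality \eqref{eq:tanh} shows that $D=Q(+|+)-Q(+|-)$ satisfies $|D|\le|K|$. Let $Q_0$ be the product of the marginals of $Q$. Then $\log(Q/Q_0)$ is $Kyz$ plus a function of $y$ plus a function of $z$, so
\[
I(Y;Z)\le \mathrm{KL}(Q\|Q_0)+\mathrm{KL}(Q_0\|Q)=K\Cov(Y,Z)=KD\Var(Z)\le K^2 .
\]
Each of the four entries of $Q-Q_0$ has absolute value
\[
|Q(+,+)Q(-,-)-Q(+,-)Q(-,+)|\ge q^2(e^{4|K|}-1)\ge4q^2|K| .
\]
Pinsker's inequality $I(Y;Z)\ge\frac12\|Q-Q_0\|_1^2$ gives the lower bound.
\end{proof}

\subsection{Random Graphs}

In $\Gp$, with $c>0$ fixed, each pair of nodes is joined independently with probability $c/p$. A property holds \emph{almost always} if its probability tends to one as $p\to\infty$.

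Paths are self-avoiding, and $|\pi|\ge1$ is the number of edges of a path $\pi$. A path is \emph{indirect} if $|\pi|\ge2$. For each pair $i,j$, list the paths between them by increasing length, breaking ties arbitrarily. The first two (or all, if there are fewer) are \emph{major}, and the others are \emph{minor}.

\section{Loosely Connected Ising Models}\label{sec:loose}

We need the following case of \cite[Definition 3.2]{WSN}.

\begin{definition}\label{def:loose}
A model is \emph{$(2,1,\epsilon)$-loosely connected} if both of the following hold.
\begin{enumerate}
\item Each non-edge $(i,j)$ has a set $S$ with $|S|\le2$ such that $I(X_i;X_j|X_{S\cup T})\le\epsilon/4$ whenever $|T|\le1$.
\item For each edge $(i,j)$ and each $S$ with $|S|\le2$, some $T$ with $|T|\le1$ gives $I(X_i;X_j|X_{S\cup T})\ge\epsilon$.
\end{enumerate}
\end{definition}

\subsection{Correlation Decay on an Arbitrary Graph}

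\begin{lem}\label{lem:paths}
For an Ising model with arbitrary fields on any graph, and for all $i\ne j$, $R$ and $x_R$,
\[
|K_{ij}(x_R)-J_{ij}|\le\rho\sum_\pi\theta^{|\pi|},
\]
where $\pi$ ranges over the indirect paths from $i$ to $j$ that avoid $R$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:paths}.
\end{proof}

Since $\Jmax=\rho\theta$, the lemma also gives
\begin{equation}\label{eq:all}
|K_{ij}(x_R)|\le\rho\sum_{\text{all paths $\pi$ from $i$ to $j$}}\theta^{|\pi|}.
\end{equation}

\subsection{Erd\H os--R\'enyi Random Graph $\Gp$}

Put $\eta=p^{-1/3}\log^3p$.

\begin{lem}\label{lem:two}
Fix $t\in(0,1)$ with $ct<1$. Almost always, every pair $i\ne j$ in $G\sim\Gp$ satisfies
\[
\sum_{\text{minor paths $\pi$ from $i$ to $j$}}t^{|\pi|}\le\eta .
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

\begin{thm}\label{thm:loose}
Suppose $c\tanh\Jmax<1$, and let $\epsilon=\frac18\Jmin^2e^{-192\Jmax}$. Almost always, every zero-field Ising model on $G\sim\Gp$ is $(2,1,\epsilon)$-loosely connected.
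\end{thm}
\begin{proof}
Let $G$ satisfy Lemma~\ref{lem:two} with $t=\theta$. Take $p$ so large that $(\rho\eta)^2\le\epsilon/4$, which implies $\rho\eta\le\Jmin/2$.

\emph{No spin is frozen.} By \eqref{eq:all}, every effective coupling, under any conditioning, has absolute value at most $\rho(2\theta+\eta)\le3\Jmax$. For a node $u$ and a set $A\not\ni u$ with $|A|\le4$, let
\[
\Lambda(x_A)=\log\frac{P(X_u=+|x_A)}{P(X_u=-|x_A)} .
\]
Flipping one spin $x_v$ changes $\Lambda$ by $\pm4K_{uv}(x_{A\setminus v})$. Flipping all of them turns $\Lambda$ into $-\Lambda$, because the model is zero-field. Hence $2|\Lambda|\le 12\Jmax|A|\le48\Jmax$, and so $P(x_u|x_A)\ge\frac12e^{-24\Jmax}$. Applying this twice gives $P(x_i,x_j|x_R)\ge\frac14e^{-48\Jmax}$ for $|R|\le3$. Lemma~\ref{lem:pair}, averaged over $x_R$, now yields
\begin{equation}\label{eq:info}
\tfrac12e^{-192\Jmax}\min_{x_R}K_{ij}(x_R)^2\le I(X_i;X_j|X_R)\le\max_{x_R}K_{ij}(x_R)^2\qquad(|R|\le3).
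\end{equation}

\emph{Blocking the major paths.} Given $i,j$, form a set $U$ by choosing an interior node of each indirect major path. By Lemma~\ref{lem:paths},
\[
|K_{ij}(x_R)-J_{ij}|\le\rho\eta\qquad\text{whenever }R\supseteq U .
\]
If $(i,j)\notin E$, take $S=U$. For every $T$ with $|T|\le1$, \eqref{eq:info} gives $I(X_i;X_j|X_{S\cup T})\le(\rho\eta)^2\le\epsilon/4$.

If $(i,j)\in E$, the edge itself is a major path, so $|U|\le1$. Given $S$ with $|S|\le2$, take $T=U\setminus S$. Then $|K_{ij}(x_{S\cup T})|\ge\Jmin/2$, and \eqref{eq:info} gives $I(X_i;X_j|X_{S\cup T})\ge\epsilon$.
\end{proof}

The next statement contains \cite[Theorems 3.6--3.8]{WSN}. It is not used in the proof of the learning theorem.

\begin{corollary}\label{cor:short}
Suppose $c>1$ and $c\theta<1$. Fix $s\in(3,4)$, and let $\ell=\frac{\log p}{s\log c}$ and $\kappa=\frac{\log(1/(c\theta))}{4\log c}$. Almost always, no pair of nodes is joined by three paths shorter than $\ell$, and the following hold whenever $R$ meets every indirect path from $i$ to $j$ shorter than $\ell$.
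\begin{enumerate}
\item If $(i,j)\notin E$, then for arbitrary fields $I(X_i;X_j|X_R)=o(p^{-2\kappa})$ and
\[
|P(x_i|x_j,x_R)-P(x_i|x_j',x_R)|\le\min\{3\rho,|B(i,\ell)|\}\,\theta^\ell=o(p^{-\kappa}),
\]
where $B(i,\ell)$ is the ball of radius $\ell$ around $i$ in $G$.
\item If $(i,j)\in E$, $|R|\le3$ and the model is zero-field, then $I(X_i;X_j|X_R)\ge\epsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:short}.
\end{proof}

\section{The Algorithm and Concentration}\label{sec:alg}

Let $\hat P$ be the empirical law of $n$ independent samples, and let $\hat I$ denote mutual information under $\hat P$. The algorithm of \cite{WSN} is the following.

\medskip
\noindent\textbf{Algorithm} $\alg(2,1,\epsilon)$. Declare $(i,j)$ an edge exactly when
\[
\hat I_{ij}:=\min_{|S|\le2}\ \max_{|T|\le1}\ \hat I(X_i;X_j|X_{S\cup T})>\frac{\epsilon}{2}.
\]

\begin{lem}\label{lem:conc}
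Let $\alpha,\gamma>0$, and suppose that
\begin{equation}\label{eq:n}
n\ge\frac{(5+\alpha)\log p+5\log2}{2\gamma^2}.
\end{equation}
With probability at least $1-2p^{-\alpha}$, all $i\ne j$ and all $R$ with $|R|\le3$ satisfy
\[
|\hat I(X_i;X_j|X_R)-I(X_i;X_j|X_R)|\le72\sqrt\gamma .
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:conc}.
\end{proof}

\section{Sample and Computational Complexity for General Ising Models}\label{sec:main}

\begin{corollary}[The theorem of Wu, Srikant and Ni]\label{cor:main}
Suppose $c\tanh\Jmax<1$. Let $\epsilon$ be as in Theorem~\ref{thm:loose}, let $\gamma=(\epsilon/32^2)^2$, and let $n$ satisfy \eqref{eq:n} for some $\alpha>0$. Almost always, $G\sim\Gp$ has the following property. For every zero-field Ising model on $G$, with couplings of either sign, $\alg(2,1,\epsilon)$ outputs $G$ with probability at least $1-2p^{-\alpha}$. It runs in time $O(np^5)$.
\end{corollary}
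\begin{proof}
We have $72\sqrt\gamma<\epsilon/4$. On the events of Theorem~\ref{thm:loose} and Lemma~\ref{lem:conc}, therefore, $\hat I_{ij}<\epsilon/2$ for non-edges and $\hat I_{ij}>3\epsilon/4$ for edges. There are $O(p^5)$ tuples $(i,j,S,T)$, and each takes one pass through the samples.
\end{proof}

The sample size required in \cite[Corollary 5.5]{WSN} is four times the right side of \eqref{eq:n}, with an unspecified $\epsilon$. Our $\epsilon$ is explicit and does not depend on $c$. We have not tried to optimize it.

The zero-field hypothesis is implicit in \cite{WSN}, whose Lemma C.7 accounts only for fields induced by conditioning. It cannot be dropped. For each fixed $d$, the graph almost always has a component that is a star with $d$ leaves. If all couplings equal $\Jmax$ and all fields equal $h>0$, summing out the leaves puts the field $h+d\artanh(\theta\tanh h)$ on the center. The entropy of the center then tends to zero as $d\to\infty$, so no constant $\epsilon$ works.

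\appendix

\section{Correlation Decay}\label{app:paths}

\begin{proof}[Proof of Lemma~\ref{lem:paths}]
Conditioning deletes $R$ and changes only the fields, so we may take $R=\emptyset$. Let $K$ be the effective coupling of $(X_i,X_j)$. We use induction on the number of edges, for all fields and all pairs at once.

If $i$ has no neighbor other than possibly $j$, then $P(x_i,x_j)$ is $e^{J_{ij}x_ix_j+h_ix_i}$ times a function of $x_j$, and $K=J_{ij}$.

Otherwise choose a neighbor $v\ne j$ of $i$ and put $J=J_{iv}$. Let $P'$ be the model in which the term $Jx_ix_v$ is replaced by $Jx_v$. It is an Ising model on the graph $G'$ obtained by deleting the edge $(i,v)$. Let $K'$ be the effective coupling of $(X_i,X_j)$ under $P'$. Let $K''$ be that of $(X_v,X_j)$ under $P'(\,\cdot\,|X_i=-)$, which is an Ising model on $G-i$.

Up to a common constant, $P(x)$ equals $P'(x)$ when $x_i=+$ and $P'(x)e^{-2Jx_v}$ when $x_i=-$. Under $P'$, given $X_i=-$ and $X_j=z$, the law of $X_v$ is proportional to $e^{(a+K''z)x_v}$, for some $a$ independent of $z$. Hence
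\[
\log\E_{P'}\big[e^{-2JX_v}\,\big|\,X_i=-,\,X_j=z\big]=f(a+K''z),\qquad f(y)=\log\frac{\cosh(y-2J)}{\cosh y}.
\]
Substituting into the definition of $K$ gives
\[
K=K'+\tfrac14\big[f(a-K'')-f(a+K'')\big].
\]
By \eqref{eq:tanh}, $|f'(y)|=|\tanh(y-2J)-\tanh y|\le2\theta$. Thus
\[
|K-J_{ij}|\le|K'-J_{ij}|+\theta|K''| .
\]
By induction in $G'$, the first term is at most $\rho\sum\theta^{|\pi|}$ over the indirect paths from $i$ to $j$ that do not use $(i,v)$. By induction in $G-i$, in the form \eqref{eq:all}, the second is at most $\rho\sum\theta^{1+|\pi|}$ over all paths from $v$ to $j$ in $G-i$. Prefixing $(i,v)$ to these gives exactly the remaining indirect paths from $i$ to $j$.
\end{proof}

\section{Random Graphs}

\subsection{Proof of Lemma~\ref{lem:two}}\label{app:two}

Give a subgraph with $k$ edges the weight $t^k$. Put $L=\log^2p$ and $M=\sum_{k\ge1}(ct)^k<\infty$.

The paths of length $k$ in $G$ have expected total weight at most $p^{k+1}(ct/p)^k=p(ct)^k$. The sum of this over $k>L$ decays faster than any power of $p$. By Markov's inequality, almost always all the paths longer than $L$ together weigh at most $\eta/2$.

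Let $\mathcal P_{ij}$ be the set of paths from $i$ to $j$ of length at most $L$, and let $\tau_{ij}$ be the total weight of its minor members. Whichever two paths are removed from $\mathcal P_{ij}$, weight at least $\tau_{ij}$ remains. Choosing three paths in succession therefore gives
\begin{equation}\label{eq:cube}
\tau_{ij}^3\le\sum_{\substack{\pi_1,\pi_2,\pi_3\in\mathcal P_{ij}\\ \text{distinct}}}t^{|\pi_1|+|\pi_2|+|\pi_3|}.
\end{equation}
Each term is at most the weight of $H=\pi_1\cup\pi_2\cup\pi_3$, a graph with at most $3L$ nodes.

\emph{Describing a triple.} Start with the graph $\pi_1$, and follow $\pi_2$ and then $\pi_3$ from $i$ to $j$. On meeting an edge outside the current graph, continue to the next node of the current graph, and add the segment just traversed. Such a segment is an \emph{ear}: its two ends are old, while its edges and interior nodes are new. Say that $r$ ears are added in building $H$.

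Deleting the last edge of each ear leaves a spanning tree of $H$. A path from $i$ to $j$ in $H$ is determined by which of these $r$ edges it uses. Indeed, if two paths use the same ones, their symmetric difference lies in the tree and has all degrees even, so it is empty. Thus $H$ has at most $2^r$ paths from $i$ to $j$. It follows that $r\ge2$, and that at most $4^r$ triples give the same $\pi_1$ and the same sequence of ears.

\emph{Summing over descriptions.} A description uses each edge of $H$ once, so each edge contributes a factor $ct/p$ to the expected weight. Summing over $\pi_1$, including its ends $i$ and $j$, gives at most $pM$. An ear of length $k$ has at most $(3L)^2$ choices of ends and $p^{k-1}$ choices of interior nodes. Each ear therefore contributes a factor of at most
\[
9L^2\sum_{k\ge1}p^{k-1}(ct/p)^k=9L^2M/p .
\]
By \eqref{eq:cube}, for large $p$,
\[
\E\sum_{i\ne j}\tau_{ij}^3\le pM\sum_{r\ge2}\Big(\frac{36L^2M}{p}\Big)^r=O\Big(\frac{\log^8p}{p}\Big)=o(\eta^3).
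\]
By Markov's inequality, almost always $\tau_{ij}\le\eta/2$ for all pairs. Adding the paths longer than $L$ proves the lemma.\qed

\subsection{Proof of Corollary~\ref{cor:short}}\label{app:short}

Apply Lemma~\ref{lem:two} with a $t$ such that $\max\{\theta,c^{-s/3}\}<t<1/c$. Then $t^\ell=p^{-b}$ for some $b<1/3$, so $\eta<t^\ell$ for large $p$. Every minor path is therefore longer than $\ell$, which is the first assertion.

It follows also that $\sum\theta^{|\pi|}\le(\theta/t)^\ell\eta\le\theta^\ell$, the sum being over the minor paths from $i$ to $j$. An indirect major path that avoids $R$ has length at least $\ell$. Lemma~\ref{lem:paths} now gives
\[
|K_{ij}(x_R)-J_{ij}|\le3\rho\,\theta^\ell\le3\rho\,(c\theta)^\ell=3\rho\,p^{-4\kappa/s}=o(p^{-\kappa}).
\]
Part 2 follows from \eqref{eq:info}, and part 1 with the factor $3\rho$ follows from Lemma~\ref{lem:pair}. For the factor $|B(i,\ell)|$, note that if no path from $i$ to $j$ avoids $R$, then $K_{ij}(x_R)=0$. Otherwise some path from $i$ has length at least $\ell$, so $|B(i,\ell)|\ge\ell\ge3\rho$ for large $p$.\qed

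\section{Concentration}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
There are at most $(2p)^5$ pairs $(A,x_A)$ with $1\le|A|\le5$. By Hoeffding's inequality, all of them satisfy $|\hat P(x_A)-P(x_A)|\le\gamma$, except with probability at most $2(2p)^5e^{-2n\gamma^2}\le2p^{-\alpha}$.

The function $\phi(y)=-y\log y$ has $\int_0^1\phi'(y)^2\,dy=1$. By Cauchy--Schwarz, $|\phi(y)-\phi(z)|\le\sqrt{|y-z|}$ on $[0,1]$. Finally,
\[
I(X_i;X_j|X_R)=H(X_i,X_R)+H(X_j,X_R)-H(X_i,X_j,X_R)-H(X_R)
\]
is a signed sum of at most $16+16+32+8=72$ terms $\phi(P(x_A))$, and each changes by at most $\sqrt\gamma$ when $P$ is replaced by $\hat P$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{ATHW}
A.~Anandkumar, V.~Y.~F. Tan, F.~Huang and A.~S. Willsky (2012). High-dimensional structure estimation in Ising models: Local separation criterion. \emph{Annals of Statistics} \textbf{40}, 1346--1375.

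\bibitem{ATW}
A.~Anandkumar, V.~Y.~F. Tan and A.~S. Willsky (2010). High dimensional structure learning of Ising models on sparse random graphs. arXiv:1011.0129.

\bibitem{Bresler}
G.~Bresler (2015). Efficiently learning Ising models on arbitrary graphs. In \emph{Proceedings of STOC}. arXiv:1411.6156.

\bibitem{CLV}
Z.~Chen, K.~Liu and E.~Vigoda (2020). Rapid mixing of Glauber dynamics up to uniqueness via contraction. In \emph{Proceedings of FOCS}. arXiv:2004.09083.

\bibitem{Fisher}
M.~E. Fisher (1967). Critical temperatures of anisotropic Ising lattices. II. General upper bounds. \emph{Physical Review} \textbf{162}, 480--485.

\bibitem{KM}
A.~Klivans and R.~Meka (2017). Learning graphical models using multiplicative weights. In \emph{Proceedings of FOCS}.

\bibitem{MNS}
E.~Mossel, J.~Neeman and A.~Sly (2018). A proof of the block model threshold conjecture. \emph{Combinatorica} \textbf{38}, 665--708. arXiv:1311.4115.

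\bibitem{MS}
E.~Mossel and A.~Sly (2008). Rapid mixing of Gibbs sampling on graphs that are sparse on average. In \emph{Proceedings of SODA}, 238--247.

\bibitem{Weitz}
D.~Weitz (2006). Counting independent sets up to the tree threshold. In \emph{Proceedings of STOC}, 140--149.

\bibitem{WSN}
R.~Wu, R.~Srikant and J.~Ni (2013). Learning loosely connected Markov random fields. \emph{Stochastic Systems} \textbf{3}, 362--404. Statement numbers refer to arXiv:1204.5540.

\end{thebibliography}

\end{document}
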